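# Resolution-Independent Primal Dual Splitting for Low-Rank Total Variation Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank total variation (LRTV) model reconstructs an image from blurred and down-sampled data. Primal dual methods solve it at the rate $O(1/N)$, with constants that grow with the number of pixels. We study which rates survive when the grid is refined, for 2-D periodic images, fixed regularization weights, and a blur of fixed physical width. We first prove that the singular vectors of every solution satisfy a weighted Sobolev bound that is uniform in the resolution. Using this bound, we propose a lifted primal dual method without inner iterations whose objective error is $O(1/N)$, with a constant independent of the resolution. We then analyze the four fair primal dual methods of Qu and Han, with exact subproblems and a post-processed average as output. They also converge uniformly, but their sharp worst-case rate is $N^{-2/3}$ for fixed stepsizes and $N^{-4/5}$ for constant stepsizes tuned to $N$.

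**Index Terms:** Super-resolution, splitting method, fair primal dual, total variation, nuclear norm, resolution independence.

## I. Introduction

An image inverse problem asks for an image $x$ given noisy measurements $b\approx\Phi x$. In super-resolution, $\Phi$ is a blur followed by down-sampling. The instrument fixes the blur and the data, while the user chooses the $n\times n$ reconstruction grid. The LRTV model [1] combines the nuclear norm with the total variation (TV) [2]:

$$\min_x\ F(x):=\tfrac12\|\Phi x-b\|^2+\lambda_1\|x\|_*+\lambda_2\mathrm{TV}(x),\qquad \lambda_1,\lambda_2>0. \tag{1}$$

It is an instance of the composite problem

$$\min_x\ f(x)+h(x)+g(Kx), \tag{2}$$

where $f$ is the data-fidelity term, $h=\lambda_1\|\cdot\|_*$, and $K$ is the discrete gradient.

Standard solvers for (2) are Condat–Vũ [3], [4], PDFP [5], AFBA [6], and PD3O [7]. Their $O(1/N)$ bounds, and recent extensions and accelerations, involve $\|K\|$ and the distance to a saddle point [9]–[11]. For (1), these bounds are of order $n/N$. Qu and Han [8] proposed *fair* versions of the four methods, which move $g\circ K$ and a share of $f$ into the dual subproblem. Their stepsize conditions no longer contain $\|K\|$. This raises the question whether an $O(1/N)$ rate can hold at all resolutions simultaneously.

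There are two obstacles. First, the multiplier of the fair formulation contains a subgradient of the nuclear norm, whose size can be of order $\sqrt n$. Second, the usual remedy is to precondition with a differential operator. The proximal operator of the nuclear norm is then no longer given by a singular value decomposition (SVD), and inner iterations are needed [12].

We answer the question for 2-D periodic images, assuming that $\Phi^\top$ gains one derivative with a constant $\Gamma$ independent of $n$ (Assumption 1).

- *Regularity.* The singular vectors of every solution have bounded derivatives, on average with respect to the singular values. The bound depends on neither $n$ nor $\lambda_2$ (Theorem 1).
- *A uniform $O(1/N)$ method.* We lift the nuclear norm to the semidefinite cone and precondition by a congruence, which keeps every subproblem in closed form. For normalized data, the objective error is at most $(2+3\lambda_2\Gamma)/(\lambda_1^2N)$ for every $n$ (Theorem 2).
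- *The sharp rate of the fair methods.* With exact subproblems, primal and dual stepsizes $\sigma$ and $\tau$, and one post-processing step, their worst-case error over all resolutions has order $(\sigma N)^{-1}+(\tau N)^{-2/3}$, once $\sigma N$ and $\tau N$ exceed a constant (Theorems 3 and 4). The original Condat–Vũ method has no uniform rate (Theorem 5).

**Table I.** Worst-case objective error over all resolutions, under Assumption 1.

| Method | Main work per iteration | Error |
|---|---|---|
| Condat–Vũ | SVD | does not tend to 0 |
| Fair methods, fixed stepsizes | SVD and a TV subproblem | $\Theta(N^{-2/3})$ |
| Fair methods, tuned stepsizes | SVD and a TV subproblem | $\Theta(N^{-4/5})$ |
| Algorithm 1 | eigendecomposition and FFTs | $O(N^{-1})$ |

The closest earlier work is that of Jacobs, Léger, Li, and Osher [13]. They obtained grid-independent rates for TV denoising and optimal transport through Sobolev preconditioning and mollified comparison points. We borrow both ideas; their models contain no nuclear norm. The semidefinite representation of the nuclear norm comes from [14], and congruence scaling is standard in interior point methods [15]. Testing an optimality condition against a Laplacian is classical [16], and regularity for pure TV denoising is studied in [17]. Qualitative convergence of splitting without a multiplier is studied in [18]. To our knowledge, the estimate for the singular vectors and the rates proved here for (1) are new.

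Section II fixes the notation. Section III contains the regularity theorem, the new algorithm, and the upper bounds. Section IV gives the lower bounds, and Section V concludes. Longer proofs are in the appendices.

## II. Preliminaries

An image on the unit square is stored as a matrix $x\in\mathbb R^{n\times n}$ whose entries are the pixel values divided by $n$. Indices are taken modulo $n$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector or matrix variable and for the operator norm of a linear map. Let $S$ be the cyclic shift matrix, and set

$$D=n(S-I),\qquad Kx=(Dx,\,xD^\top),\qquad \mathrm{TV}(x)=\frac1n\sum_{i,j}\|(Kx)_{ij}\|.$$

This is the usual isotropic TV of the matrix $x$. With our convention, $\|x\|$, $\|x\|_*$, and $\mathrm{TV}(x)$ discretize the $L^2$ norm, the trace norm, and the total variation. Hence $\lambda_1,\lambda_2$ stay fixed when the grid is refined. We have $\|K\|^2=8n^2$ for even $n$, and

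$$\lambda_2\mathrm{TV}(x)=\max_{y\in\mathcal Y}\langle Kx,y\rangle,\qquad \mathcal Y=\{y:\|y_{ij}\|\le\lambda_2/n\ \ \forall i,j\}. \tag{3}$$

Every $y\in\mathcal Y$ satisfies $\|y\|\le\lambda_2$.

**Assumption 1.** $\|\Phi\|\le1$, $\|b\|\le1$, and there is $\Gamma>0$ such that $\|K\Phi^\top w\|\le\Gamma\|w\|$ for all $w$.

The first two conditions are normalizations. For the third, let $\Phi$ be a convolution followed by any map of norm at most one, such as block averaging or masking. Suppose the kernel is obtained by integrating a fixed point spread function of bounded variation over the pixels. Young's inequality then gives a constant $\Gamma$ independent of $n$. This covers Gaussian, box, and defocus blurs. No smoothness of $b$ is required.

Let $x^*$ be any solution of (1) and $F^*=F(x^*)$. Since $F^*\le F(0)\le1/2$,

$$\|\Phi x^*-b\|\le1,\qquad \|x^*\|\le\|x^*\|_*\le R:=1/(2\lambda_1). \tag{4}$$

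**Lemma 1** ([9, Theorem 1 and its proof]). *Consider (2) with any linear map $K$, closed proper convex $g,h$, and convex $L$-smooth $f$. Let $\mathcal L(x,y)=f(x)+h(x)+\langle Kx,y\rangle-g^*(y)$ and $1/\sigma\ge L+\tau\|K\|^2$. The Condat–Vũ iterates*

$$x^{k+1}=\operatorname{Prox}_{\sigma h}\big(x^k-\sigma(\nabla f(x^k)+K^\top y^k)\big),\qquad y^{k+1}=\operatorname{Prox}_{\tau g^*}\big(y^k+\tau K(2x^{k+1}-x^k)\big)$$

*satisfy $\mathcal L(x^{k+1},y)-\mathcal L(x,y^{k+1})\le d_k-d_{k+1}$ for all $x,y$, where*

$$d_k=\frac{\|x^k-x\|^2}{2\sigma}+\frac{\|y^k-y\|^2}{2\tau}-\langle K(x^k-x),y^k-y\rangle .$$

*Moreover, $0\le d_k\le\|x^k-x\|^2/\sigma+\|y^k-y\|^2/\tau$.*

We also need a low-pass filter of Jackson type.

**Lemma 2.** *For every integer $m\ge1$ there is a symmetric matrix $J_m$, which is a convex combination of powers of $S$, such that*

$$\operatorname{rank}J_m\le4m,\qquad 0\preceq J_m\preceq I,\qquad I-J_m\preceq m^{-2}D^\top D .$$

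*Proof:* If $n<4m$, take $J_m=I$. Otherwise, let $a_j$, $j\in\mathbb Z$, be a positive multiple of $\max\{m-|j|,0\}$ with $\sum a_j^2=1$. Then $\sum(a_j-a_{j+1})^2\le3/m^2$. Let $J_m$ be the circulant matrix whose first column has entries $\frac1n|\sum_ja_je^{2\pi\mathrm i jl/n}|^2$.

Its eigenvalue at frequency $k$, $|k|\le n/2$, is $\mu_k=\sum_ja_ja_{j+k}\in[0,1]$. We have $\mu_0=1$ and $\mu_k=0$ for $|k|\ge2m-1$. Also,

$$1-\mu_k=\tfrac12\sum_j(a_j-a_{j+k})^2\le\frac{3k^2}{2m^2},$$

while the corresponding eigenvalue of $D^\top D$ is $4n^2\sin^2(\pi k/n)\ge16k^2$. ∎

Since TV is convex and shift invariant, multiplying an image by $J_m$ on either side does not increase its TV.

## III. Algorithm and Convergence Properties

Assumption 1 is in force throughout this section.

### A. Regularity of the solutions

**Theorem 1.** *Let $x^*=\sum_is_ip_iq_i^\top$, $s_i>0$, be an SVD of a solution of (1). Then*

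$$E:=\sum_is_i\big(\|Dp_i\|^2+\|Dq_i\|^2\big)\le\frac{\Gamma^2}{\lambda_1^2}\|x^*\|_* . \tag{5}$$

*In particular, $\|Kx^*\|\le\Gamma R/\lambda_1$.*

*Proof:* The optimality condition is $r+\xi+\zeta=0$, where $r=\nabla f(x^*)$, $\xi\in\partial h(x^*)$, and $\zeta\in\lambda_2\partial\mathrm{TV}(x^*)$. We pair it with $K^\top Kx^*$.

By shift invariance, $S\zeta\in\lambda_2\partial\mathrm{TV}(Sx^*)$. Monotonicity of the subdifferential gives $\langle D\zeta,Dx^*\rangle\ge0$. The same holds in the other direction, so $\langle K\zeta,Kx^*\rangle\ge0$.

For every matrix $a$,

$$\langle Ka,Kx^*\rangle=\sum_is_i\big(\langle Daq_i,Dp_i\rangle+\langle Da^\top p_i,Dq_i\rangle\big). \tag{6}$$

A subgradient of $h$ at $x^*$ satisfies $\xi q_i=\lambda_1p_i$ and $\xi^\top p_i=\lambda_1q_i$. Hence (6) equals $\lambda_1E$ for $a=\xi$. For $a=r$, the Cauchy–Schwarz inequality bounds its absolute value by $\|Kr\|(\|x^*\|_*E)^{1/2}$, and $\|Kr\|\le\Gamma$ by (4). Therefore $\lambda_1E\le\Gamma(\|x^*\|_*E)^{1/2}$, which is (5). Finally,

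$$\|Kx^*\|^2=\sum_is_i^2\big(\|Dp_i\|^2+\|Dq_i\|^2\big)\le RE.\qquad∎$$

**Remark 1.** A unit vector $p$ satisfies $\sqrt n\,|p(i)-p(i')|\le(|i-i'|/n)^{1/2}\|Dp\|$, and hence $\sqrt n\,|p(i)|\le1+\|Dp\|$. With $\gamma=\Gamma/\lambda_1$, inequality (5) gives

$$|nx^*_{ij}-nx^*_{i'j}|\le R(\gamma+\gamma^2)\,(|i-i'|/n)^{1/2},$$

and likewise in the second index. Thus, for fixed $\lambda_1$ and $\Gamma$, the reconstructions are uniformly Hölder continuous. No choice of the TV weight produces a jump that survives grid refinement.

### B. A Lifted Primal Dual splitting method

Theorem 1 suggests measuring both factors of $x$ in a Sobolev norm. Set $\theta=\lambda_1^2/\Gamma^2$ and fix an integer $m\ge1$. Let the columns of $U\in\mathbb R^{n\times\ell}$ be a real orthonormal Fourier basis of the range of $J_m$, so that $\ell\le\min\{n,4m\}$. For a symmetric $2\ell\times2\ell$ matrix $X$ with upper right block $X_{12}$, define

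$$B=(I+\theta D^\top D)^{-1/2}U,\qquad \mathcal AX=BX_{12}B^\top,\qquad Q=\frac{\lambda_1}2\begin{pmatrix}B^\top B&0\\0&B^\top B\end{pmatrix}.$$

We apply the Condat–Vũ iteration to the lifted problem

$$\min_{X\succeq0}\ \widetilde F(X):=f(\mathcal AX)+\langle Q,X\rangle+\lambda_2\mathrm{TV}(\mathcal AX). \tag{7}$$

The preconditioner enters only through $\mathcal A$ and the linear term. The primal subproblem is therefore the projection $\Pi_+$ that sets negative eigenvalues to zero. The dual subproblem is the pixelwise projection $\Pi_{\mathcal Y}$.

---

**Algorithm 1.** A Lifted Primal Dual splitting method (LPD)

Set $X^0=0$, $x^0=0$, $y^0=0$, $\sigma=2/(1+\lambda_2\Gamma)$, and $\tau=\lambda_1^2\lambda_2/\Gamma$.

**for** $k=0,\dots,N-1$:

$$\begin{aligned}
W^k&=B^\top\big(\nabla f(x^k)+K^\top y^k\big)B,\\
X^{k+1}&=\Pi_+\left(X^k-\frac\sigma2\begin{pmatrix}\lambda_1B^\top B&W^k\\ (W^k)^\top&\lambda_1B^\top B\end{pmatrix}\right),\\
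x^{k+1}&=BX^{k+1}_{12}B^\top,\\
y^{k+1}&=\Pi_{\mathcal Y}\big(y^k+\tau K(2x^{k+1}-x^k)\big).
\end{aligned}$$

**end for**

---

**Theorem 2.** *Let $m\ge\Gamma\sqrt N$ or $m>n/4$. For every $n$, the iterates of Algorithm 1 satisfy*

$$F\Big(\frac1N\sum_{k=1}^Nx^k\Big)-F^*\le\frac{2+3\lambda_2\Gamma}{\lambda_1^2N}.$$

*Proof:* See Appendix A. ∎

**Remark 2.** If $m>n/4$, no frequency is discarded and $N$ need not be known in advance. The choice $m=\lceil\Gamma\sqrt N\rceil$ serves only to reduce the cost. An iteration then requires one gradient of $f$, $O(n^2\log n)$ operations for FFTs, and an eigendecomposition of order at most $8m$, which we count as $O(m^3)$ operations. For fixed $\lambda_1,\lambda_2,\Gamma$, accuracy $\varepsilon$ therefore costs $O(1/\varepsilon)$ gradients and $O(\varepsilon^{-1}n^2\log n+\varepsilon^{-5/2})$ further operations.

### C. The Fair Primal Dual splitting methods

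We recall the framework of [8]. For $\delta\in[0,1]$, put $f_1=\delta f$, $f_2=(1-\delta)f$, and

$$H=f_1+h,\qquad G=f_2+\lambda_2\mathrm{TV},\qquad \mathcal L(x,y)=H(x)+\langle x,y\rangle-G^*(y).$$

Note that $\mathcal L(x,y)\le F(x)$. Each fair method computes

$$\hat x^{k+1}=\operatorname{Prox}_{\sigma h}\big(x^k-\sigma(y^k+\nabla f_1(x^k))\big),\qquad y^{k+1}=\operatorname{Prox}_{\tau G^*}(y^k+\tau\bar x^{k+1}),$$

with $\bar x^{k+1}$ and $x^{k+1}$ as in Table II.

**Table II.** The four fair methods.

| | $\bar x^{k+1}$ | $x^{k+1}$ |
|---|---|---|
| FCV | $2\hat x^{k+1}-x^k$ | $\hat x^{k+1}$ |
| FPD3O | $2\hat x^{k+1}-x^k+\sigma(\nabla f_1(x^k)-\nabla f_1(\hat x^{k+1}))$ | $\hat x^{k+1}$ |
| FAFBA | $\hat x^{k+1}$ | $\hat x^{k+1}-\sigma(y^{k+1}-y^k)$ |
| FPDFP | $\hat x^{k+1}$ | $\operatorname{Prox}_{\sigma h}(x^k-\sigma(y^{k+1}+\nabla f_1(x^k)))$ |

The function $f_1$ is $\delta$-smooth, so the stepsize conditions of [8] read

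$$\sigma\tau<1,\qquad\sigma\delta<1,\qquad\text{and, for FCV, }\ \sigma\tau<1-\sigma\delta. \tag{8}$$

We assume (8), exact subproblems, $\|x^0\|\le2$, and $y^0=0$. Write $\tilde x^k=\frac1k\sum_{j=1}^k\hat x^j$ and $\tilde y^k=\frac1k\sum_{j=1}^ky^j$.

For FAFBA and FPDFP, let $d_k(x,y)=\frac1{2\sigma}\|x^k-x\|^2+\frac1{2\tau}\|y^k-y\|^2$. For the other two methods, let

$$d_k(x,y)=\frac1{2\sigma}\|\psi(x^k)-\psi(x)-\sigma(y^k-y)\|^2+\frac{1-\sigma\tau}{2\tau}\|y^k-y\|^2,$$

where $\psi(x)=x$ for FCV and $\psi(x)=x-\sigma\nabla f_1(x)$ for FPD3O. The next lemma is a summed form of [8, Theorem 1].

**Lemma 3.** *For all $x,y$ and $k\ge1$,*

$$k\big[\mathcal L(\tilde x^k,y)-\mathcal L(x,\tilde y^k)\big]+d_k(x,y)\le\frac{\|x-x^0\|^2}\sigma+\frac{\|y\|^2}\tau. \tag{9}$$

*Proof:* A proof is included in Appendix B. ∎

The usual next step is to insert a saddle point in (9), which makes the bound depend on $n$. We instead merge an image of small nuclear norm and a nearby image of small TV into a single image. Define

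$$e_m(x)=(f+h)(J_mx)-(f+h)(x).$$

**Lemma 4.** *There is $C_1\ge1$, depending only on $\lambda_1$ and $\Gamma$, such that whenever $H(x)+G(z)\le5$ and $\|x-z\|\le5$,*

$$F(J_mz)\le H(x)+G(z)+e_m(x)+C_1\sqrt m\,\|x-z\|,\qquad e_m(x)\le C_1m^{-2}. \tag{10}$$

*Proof:* See Appendix C. ∎

The output is formed with one more TV subproblem and one filtering:

$$t=\tau N,\qquad z^N=\operatorname{Prox}_{(2/t)G}(\tilde x^N),\qquad w^N=J_{\lceil t^{1/3}\rceil}\,z^N .$$

**Theorem 3.** *If $\sigma N\ge1$ and $\tau N\ge1$, each of the four fair methods satisfies*

$$F(w^N)-F^*\le C\Big(\frac1{\sigma N}+\frac1{(\tau N)^{2/3}}\Big), \tag{11}$$

*where $C$ depends only on $\lambda_1$ and $\Gamma$.*

*Proof:* Put $\eta=\|\tilde x^N-z^N\|$. By Fenchel duality,

$$\max_y\ \big\{\langle\tilde x^N,y\rangle-G^*(y)-\|y\|^2/t\big\}=G(z^N)+t\eta^2/4 .$$

Dividing (9) by $k=N$ and maximizing over $y$ gives, for all $x$,

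$$H(\tilde x^N)+G(z^N)+\frac t4\eta^2\le\mathcal L(x,\tilde y^N)+\frac{\|x-x^0\|^2}{\sigma N}.$$

For $x=0$ the right side is at most $5$. Hence $\eta\le(20/t)^{1/2}$, and Lemma 4 applies. Since $C_1\sqrt m\,\eta-t\eta^2/4\le C_1^2m/t$, we obtain, for all $x$ and all integers $m\ge1$,

$$F(J_mz^N)\le\mathcal L(x,\tilde y^N)+\frac{\|x-x^0\|^2}{\sigma N}+e_m(\tilde x^N)+\frac{C_1^2m}t. \tag{12}$$

Take $x=x^*$ and $m=\lceil t^{1/3}\rceil$, and use (4) and (10). ∎

**Remark 3.** Fixed stepsizes give the rate $N^{-2/3}$. Since $\sigma\tau<1$, the bracket in (11) is always at least $N^{-4/5}$. This order is attained by $\sigma=N^{-1/5}/4$ and $\tau=N^{1/5}$.

**Remark 4.** Theorems 1 and 3 use only that TV is finite, convex, nonnegative, zero at the origin, and invariant under cyclic shifts. They hold with the same constants for anisotropic TV, higher-order TV, and undecimated frame regularizers.

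## IV. Worst-Case Examples

We now show that (11) is sharp. The example is a single smooth measurement that is explained almost equally well by a constant image and by oblique stripes. For even $n\ge4$, define

$$u_{ij}=\frac1n,\qquad v_{ij}=\frac1n\cos\frac{2\pi(i+j)}n,\qquad\alpha(x)=\langle u,x\rangle,\qquad\beta(x)=2\langle v,x\rangle.$$

For $\epsilon\in(0,1]$, consider (1) with

$$\Phi x=\tfrac14\big(\alpha(x)+2(1-\epsilon)\beta(x)\big),\qquad b=1,\qquad\lambda_1=\tfrac18,\qquad\lambda_2=\tfrac1{32\sqrt2}. \tag{13}$$

Here $\|u\|=1$, $\|v\|^2=1/2$, $\langle u,v\rangle=0$, $Ku=0$, and $\|Kv\|\le2\pi$. Thus $\|\Phi\|\le3/4$, and Assumption 1 holds with $\Gamma=2\pi$.

**Lemma 5.** *For (13), we have $F^*=3/8$, $F(v)\le F^*+\epsilon$, $\|v\|_*=1$, and $\lambda_2\mathrm{TV}(v)=1/8$. For all $x$,*

$$\|x\|_*\ge|\alpha(x)|+|\beta(x)|,\qquad F(x)-F^*\ge\frac\epsilon4|\beta(x)|. \tag{14}$$

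*Proof:* Averaging $x$ over the shifts $(i,j)\mapsto(i+l,j-l)$ preserves $\alpha,\beta$ and increases neither regularizer. We may therefore assume $x_{ij}=\phi(i+j)/n$, where $\phi(l)=\sum_{k\bmod n}\phi_ke^{2\pi\mathrm i kl/n}$.

This matrix is circulant up to a column permutation, so its singular values are $|\phi_k|$. Also $\alpha=\phi_0$ and $\beta=\phi_1+\phi_{-1}$. With $\omega=\sum_{k\ne0,\pm1}|\phi_k|$, we get $\|x\|_*\ge|\alpha|+|\beta|+\omega$ and

$$\mathrm{TV}(x)=\sqrt2\sum_l|\phi(l+1)-\phi(l)|\ge2\sqrt2\,|\phi(0)-\phi(n/2)|=4\sqrt2\,\Big|\sum_{k\text{ odd}}\phi_k\Big|\ge4\sqrt2\,(|\beta|-\omega).$$

The two regularization terms thus sum to at least $(|\alpha|+2|\beta|)/8$. Writing $a=4\Phi x$,

$$F(x)\ge\tfrac12(1-a/4)^2+\frac a8+\frac\epsilon4|\beta|=\frac38+\frac{(a-2)^2}{32}+\frac\epsilon4|\beta|. \tag{15}$$

The same formulas give $F(2u)=3/8$, $\|v\|_*=1$, $\mathrm{TV}(v)=4\sqrt2$, and $F(v)=(1+\epsilon)^2/8+1/4$. ∎

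The exponent comes from the ridges of $v$. Clipping them by a height $\kappa$ lowers the TV by order $\kappa$ but moves the image only by order $\kappa^{5/4}$. Until the dual iterate has size $\kappa^{-1/4}$, the splitting underestimates the cost of the stripes by order $\kappa$.

**Theorem 4.** *For each $\rho\in(0,1)$ there are $c,C>0$ with the following property. Consider any of the four fair methods, with any $\delta\in[0,1]$ and stepsizes satisfying (8), $\sigma\tau\le\rho$, $\sigma N\ge1$, and $\tau N\ge C$. For every even $n\ge C(\tau N)^{1/3}$ there is $\epsilon\in(0,1]$ such that, on problem (13) with $x^0=v$ and $y^0=0$,*

$$\min\{F(\tilde x^N),F(w^N)\}-F^*\ge c\Big(\frac1{\sigma N}+\frac1{(\tau N)^{2/3}}\Big).$$

*If $\sigma N\ge C(\tau N)^{2/3}$, which holds for fixed stepsizes and large $N$, the conclusion is valid for every $x^0$ with $\|x^0\|\le2$, including $x^0=0$.*

*Proof:* See Appendix D. ∎

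The fair methods nevertheless have a provable advantage in outer iterations over the original Condat–Vũ method.

**Theorem 5.** *Apply the iteration of Lemma 1 to (13) with $\epsilon=1/2$, $x^0=2v$, and $y^0=0$. Suppose the stepsizes satisfy the condition of that lemma and $\sigma\tau\|K\|^2\le\rho<1$. There is $c>0$, depending only on $\rho$, such that for $N\le cn$ every convex combination $x$ of $x^0,\dots,x^N$ has $F(x)-F^*\ge1/8$.*

*Proof:* Here $4\Phi x=\alpha(x)+\beta(x)$. By (14) and the identity in (15), $x^0$ minimizes $f+h$. Since $g^*$ is the indicator function of $\mathcal Y$, Lemma 1 at $(x,y)=(x^0,0)$ gives $d_0=0$ and $d_{k+1}\le d_k+\langle Kx^0,y^{k+1}\rangle$. Moreover, $\|Kx^0\|\le4\pi$ and

$$d_k\ge(1-\sqrt\rho)\Big(\frac{\|x^k-x^0\|^2}{2\sigma}+\frac{\|y^k\|^2}{2\tau}\Big).$$

With constants $C$ depending only on $\rho$, we obtain $d_{k+1}\le d_k+C\sqrt{\tau d_{k+1}}$, so $\sqrt{d_k}\le Ck\sqrt\tau$. Hence $\|x^k-x^0\|\le Ck\sqrt{\sigma\tau}\le Ck/n$. As $\beta(x^0)=2$, we have $\beta(x^k)\ge1$ for $k\le cn$, and (14) completes the proof. ∎

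## V. Conclusion

For periodic 2-D LRTV super-resolution with a fixed blur and fixed weights, fair splitting converges uniformly in the resolution, but its sharp uniform rate is slower than $1/N$. The full rate is recovered, without any TV subproblem, by preconditioning a semidefinite lifting of the nuclear norm. This works because the singular vectors of the solutions are uniformly smooth in the sense of (5).

The results are theoretical, and no experiments are reported. The bound of Theorem 2 replaces $n$ by $\Gamma/\lambda_1$, so it improves on the standard bound for grids finer than that scale. We have not treated other boundary conditions, tensor models, or operators without smoothing, such as pure inpainting. We also do not know whether $1/N$ is the best possible uniform rate.

## Appendix A: Proof of Theorem 2

*Step 1: the lifted objective dominates $F$.* Write $X\succeq0$ as $\sum_i(a_i;a_i')(a_i;a_i')^\top$. Then $\mathcal AX=\sum_i(Ba_i)(Ba_i')^\top$, so

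$$\lambda_1\|\mathcal AX\|_*\le\frac{\lambda_1}2\sum_i\big(\|Ba_i\|^2+\|Ba_i'\|^2\big)=\langle Q,X\rangle .$$

Hence $F(\mathcal AX)\le\widetilde F(X)$.

*Step 2: the lifted operators are bounded.* Since $\|X_{12}\|^2\le\|X\|^2/2$ and $B^\top B\preceq I$, the function $f\circ\mathcal A$ is $\frac12$-smooth. The squared singular values of $Y\mapsto K(BYB^\top)$ have the form

$$\frac{\nu+\nu'}{(1+\theta\nu)(1+\theta\nu')}\le\frac1\theta,$$

where $\nu,\nu'$ are eigenvalues of $D^\top D$. Thus $\|K\mathcal A\|^2\le1/(2\theta)$.

The stepsizes satisfy $1/\sigma=\frac12+\tau/(2\theta)$, so Lemma 1 applies to (7). Sum its inequality, use convexity, and maximize over $y\in\mathcal Y$ by (3). With Step 1, this gives for every $X\succeq0$

$$F\Big(\frac1N\sum_{k=1}^Nx^k\Big)\le\widetilde F(X)+\frac1N\Big(\frac{\|X\|^2}\sigma+\frac{\lambda_2^2}\tau\Big). \tag{16}$$

*Step 3: a bounded comparison matrix.* Write $J=J_m$. With the SVD of Theorem 1, set

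$$a_i=U^\top(I+\theta D^\top D)^{1/2}Jp_i,\qquad a_i'=U^\top(I+\theta D^\top D)^{1/2}Jq_i,\qquad X=\sum_is_i(a_i;a_i')(a_i;a_i')^\top .$$

Circulant matrices commute, so $Ba_i=Jp_i$ and $Ba_i'=Jq_i$. Therefore $\mathcal AX=Jx^*J$ and $\langle Q,X\rangle\le\lambda_1\|x^*\|_*$. By (5),

$$\|X\|\le\operatorname{tr}X\le2\|x^*\|_*+\theta E\le3R .$$

*Step 4: the filtering error.* Let $\mathcal Wx=x-JxJ$. Lemma 2 gives $0\preceq\mathcal W\preceq I$ and $\mathcal W\preceq m^{-2}K^\top K$. Consequently, $\|\Phi\mathcal W\|=\|\mathcal W\Phi^\top\|\le\Gamma/m$. By Theorem 1,

$$|\langle\nabla f(x^*),\mathcal Wx^*\rangle|\le m^{-2}\|K\nabla f(x^*)\|\,\|Kx^*\|\le\frac{\Gamma^2R}{\lambda_1m^2}.$$

Since $\mathrm{TV}(Jx^*J)\le\mathrm{TV}(x^*)$, it follows for $m\ge\Gamma\sqrt N$ that

$$\widetilde F(X)-F^*\le f(Jx^*J)-f(x^*)\le\frac{\Gamma^2}{m^2}\Big(\frac R{\lambda_1}+\frac{R^2}2\Big)\le\frac5{8\lambda_1^2N}.$$

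If $m>n/4$, then $J=I$ and this error vanishes. Inserting these bounds in (16) gives an objective error of at most

$$\frac1{\lambda_1^2N}\Big(\frac58+\frac98(1+\lambda_2\Gamma)+\lambda_2\Gamma\Big)\le\frac{2+3\lambda_2\Gamma}{\lambda_1^2N}.\qquad∎$$

## Appendix B: Proof of Lemma 3

Write $\hat x,\bar x,x^+,y^+$ for the iterates of index $k+1$. We show that

$$\mathcal L(\hat x,y)-\mathcal L(x,y^+)\le d_k-d_{k+1}. \tag{17}$$

For FCV, this is Lemma 1 with the identity as linear map. In the other cases, we use $z:=\bar x+(y^k-y^+)/\tau\in\partial G^*(y^+)$. The left side of (17) is at most $A+\langle z-\hat x,y^+-y\rangle$, where $A=H(\hat x)-H(x)+\langle y^+,\hat x-x\rangle$.

**Case: FAFBA and FPDFP.** The function $f_1$ is convex and $(1/\sigma)$-smooth. For FAFBA, the optimality condition of the proximal step gives

$$A\le\tfrac1\sigma\langle x^k-x^+,\hat x-x\rangle+\tfrac1{2\sigma}\|\hat x-x^k\|^2 .$$

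For FPDFP, test the first proximal step at $x^+$ and the second at $x$ to obtain

$$A\le\tfrac1\sigma\langle x^k-\hat x,\hat x-x^+\rangle+\tfrac1\sigma\langle x^k-x^+,x^+-x\rangle+\langle y^+-y^k,\hat x-x^+\rangle+\tfrac1{2\sigma}\|\hat x-x^k\|^2 .$$

Expand the inner products, and use Young's inequality for FPDFP. In both cases,

$$A\le\tfrac1{2\sigma}\big(\|x^k-x\|^2-\|x^+-x\|^2\big)+\tfrac\sigma2\|y^+-y^k\|^2 .$$

Adding $\langle z-\hat x,y^+-y\rangle=\frac1{2\tau}(\|y^k-y\|^2-\|y^+-y\|^2-\|y^+-y^k\|^2)$ gives (17).

**Case: FPD3O.** Put $a=(\psi(x^k)-\psi(x^+))/\sigma-(y^k-y^+)$. Then $a-y^+\in\partial H(x^+)$. By convexity and smoothness of $f_1$,

$$A\le\langle a,x^+-x\rangle-\tfrac\sigma2\|\nabla f_1(x^+)-\nabla f_1(x)\|^2\le\langle a,\psi(x^+)-\psi(x)\rangle+\tfrac\sigma2\|a\|^2 .$$

Since $z-x^+=(y^k-y^+)/\tau-(\psi(x^k)-\psi(x^+))$, expansion gives

$$\langle a,\psi(x^+)-\psi(x)\rangle+\langle z-x^+,y^+-y\rangle=d_k-d_{k+1}-\tfrac\sigma2\|a\|^2-\tfrac{1-\sigma\tau}{2\tau}\|y^+-y^k\|^2,$$

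and (17) follows.

Finally, $d_0\le\|x-x^0\|^2/\sigma+\|y\|^2/\tau$, because $\psi$ is nonexpansive and $\sigma\tau<1$. Summing (17) and using convexity proves (9). ∎

## Appendix C: Proof of Lemma 4

Write $J=J_m$ and $\eta=\|x-z\|$. Since $\|x\|\le\|x\|_*\le5/\lambda_1$, the points $x,z,Jx,Jz$ lie in a ball on which $f$ has a Lipschitz constant depending only on $\lambda_1$. Moreover,

$$\mathrm{TV}(Jz)\le\mathrm{TV}(z),\qquad\|J(z-x)\|_*\le2\sqrt m\,\eta,$$

where the second bound uses $\operatorname{rank}J\le4m$. Replacing $(f+h)(Jz)$ by $(f+h)(Jx)$, and then $f_2(x)$ by $f_2(z)$, proves the first inequality in (10).

For the second, take an SVD $x=\sum_is_ip_iq_i^\top$ and set $\epsilon_i=\|(I-J)^{1/2}p_i\|$. Then $\|Jp_i\|\le(1-\epsilon_i^2)^{1/2}\le1-\epsilon_i^2/2$, so

$$h(Jx)-h(x)\le-\frac{\lambda_1}2\sum_is_i\epsilon_i^2 .$$

Let $r=\nabla f(x)$. Lemma 2 and Assumption 1 give

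$$\langle r,Jx-x\rangle\le\frac{\|Dr\|}m\sum_is_i\epsilon_i,\qquad\|\Phi(Jx-x)\|\le\frac\Gamma m\|x\|,\qquad\|Dr\|\le\Gamma(1+\|x\|).$$

Maximizing over each $\epsilon_i$, we obtain

$$e_m(x)\le\frac1{m^2}\Big(\frac{\|Dr\|^2\|x\|_*}{2\lambda_1}+\frac{\Gamma^2\|x\|^2}2\Big)\le\frac{C_1}{m^2}.\qquad∎$$

## Appendix D: Proof of Theorem 4

All constants below depend only on $\rho$. Put $t=\tau N$ and $\Delta=\epsilon+t^{-2/3}$, and suppose that

$$\|x^0-v\|^2\le\epsilon\sigma N. \tag{18}$$

This holds for every $\epsilon$ when $x^0=v$.

*Step 1: growth of the iterates.* Let $m=\lceil t^{1/3}\rceil$, $M=C_1\sqrt m$, and $1\le k\le N$. By Fenchel duality, there is $y$ with $\|y\|\le M$ and

$$\mathcal L(\tilde x^k,y)=H(\tilde x^k)+\min_z\big\{G(z)+M\|\tilde x^k-z\|\big\}.$$

This value is at least $F^*-C_1m^{-2}$. Indeed, the claim is trivial if the value exceeds $1$, and otherwise Lemma 4 applies.

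Now use (9) at $(v,y)$, together with (18) and $\mathcal L(v,\tilde y^k)\le F^*+\epsilon$. We obtain

$$d_k(v,y)\le2N\epsilon+M^2/\tau+C_1Nm^{-2}\le CN\Delta .$$

Since $\|y\|^2\le Ct\Delta$, the definition of $d_k$ gives

$$\|y^k\|^2\le Ct\Delta,\qquad\|\hat x^k-v\|^2\le C\sigma N\Delta. \tag{19}$$

For the second bound, we use $\sigma^2t\le\sigma N$ and two further facts. For FPD3O, $\|\psi(x^k)-\psi(v)\|\ge\frac7{16}\|x^k-v\|$, because $\sigma\delta\|\Phi\|^2\le\frac9{16}$. For FAFBA and FPDFP, $\|\hat x^k-x^k\|\le\sigma\|y^k-y^{k-1}\|$.

*Step 2: the stripes persist.* Let $\kappa=c_1t^{-2/3}$ and $\epsilon=\kappa/64$, with $c_1\in(0,1/2]$ to be chosen. By (19), $\|\tilde y^N\|\le Ct^{1/6}$, where $C$ does not depend on $c_1$.

Let $v^\kappa$ be obtained from $v$ by clipping the cosine to $[-1+\kappa,1-\kappa]$. Then $\mathrm{TV}(v^\kappa)=(1-\kappa)\mathrm{TV}(v)$. The fraction of changed pixels is $O(\sqrt\kappa+1/n)$, and each pixel value changes by at most $\kappa$. Hence $\|v-v^\kappa\|\le C\kappa^{5/4}$ for $n\ge\kappa^{-1/2}$. By the definition of $G^*$ and Lemma 5,

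$$\mathcal L(v,\tilde y^N)\le H(v)+G(v^\kappa)+\langle\tilde y^N,v-v^\kappa\rangle\le F^*+\epsilon-\frac\kappa8+Ct^{1/6}\kappa^{5/4}.$$

The last term equals $Cc_1^{1/4}\kappa$. Fix $c_1$ so that it is at most $\kappa/16$. Insert $x=v$ in (12), and use (18) and $F(J_mz^N)\ge F^*$. For every integer $m\ge1$,

$$\frac\kappa{32}\le e_m(\tilde x^N)+\frac{C_1^2m}t. \tag{20}$$

By Lemma 2, $J_mu=u$ and $J_mv=\mu v$ for some $\mu$ with $0\le1-\mu\le4\pi^2/m^2$. So $J_m$ preserves $\alpha$, multiplies $\beta$ by $\mu$, and does not increase $h$. The proof of Theorem 3 shows that $\|\tilde x^N\|\le5/\lambda_1$. Therefore

$$e_m(\tilde x^N)\le C|\beta(\tilde x^N)|\,m^{-2}.$$

Take $m=\lceil c_2t^{1/3}\rceil$ with $c_2=c_1/(128C_1^2)$. For large $t$, we have $C_1^2m/t\le\kappa/64$, and (20) gives

$$|\beta(\tilde x^N)|\ge\frac{\kappa m^2}{64C}\ge c_3>0 .$$

*Step 3: small primal stepsizes.* Suppose that $x^0=v$ and $\sigma Nt^{-2/3}\le c_4$, where $c_4\in(0,1]$ is a small constant. In this case, take $\epsilon=c_4/(\sigma N)$ instead. Then $\sigma N\Delta\le2c_4$, so (19) gives $\|\tilde x^N-v\|\le1/4$ for small enough $c_4$. Hence $\beta(\tilde x^N)\ge1/2$.

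*Step 4: conclusion.* Use Step 3 if $\sigma Nt^{-2/3}\le c_4$, and Step 2 otherwise. In both cases,

$$\epsilon\ge c\big((\sigma N)^{-1}+t^{-2/3}\big),\qquad|\beta(\tilde x^N)|\ge c .$$

We have $\|z^N-\tilde x^N\|\le(20/t)^{1/2}$, and the final filter multiplies $\beta$ by $1-O(t^{-2/3})$. Thus $|\beta(w^N)|\ge c/2$ for large $t$, and (14) proves the lower bound.

Finally, let $\|x^0\|\le2$ and $\sigma N\ge576\,t^{2/3}/c_1$. Then $\|x^0-v\|^2\le9$, so (18) holds with the $\epsilon$ of Step 2. This proves the last assertion. ∎
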